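# Nearly Tight Optimization-Dependent Stability Guarantees of Decentralized SGD on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth convex losses, the worst-case generalization bound of Decentralized Stochastic Gradient Descent (D-SGD) does not involve the communication graph. Le Bars et al. (2024) argued that the graph reappears once the initial risk is taken into account, and that poor connectivity can then help. We determine how far this refinement can go. For every symmetric mixing matrix with positive diagonal, we identify the worst-case on-average stability of D-SGD under a bound on the initial risk, up to logarithmic factors. The graph enters only through minimum spanning trees in an effective-resistance metric. Under a mild normalization, the same quantity gives the worst-case generalization error on rings, expanders and complete graphs, and on every graph up to an additive term. On connected regular graphs, the worst-case stability depends on the weight that agents keep for themselves and not on the topology. Lazy mixing can bring a polynomial gain, but a ring is no better than a complete graph.

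## 1. Introduction

Algorithmic stability (Bousquet & Elisseeff, 2002) bounds the generalization error of a learning algorithm by its sensitivity to a single training example. For SGD on smooth convex losses, it gives a bound that grows linearly with the number of iterations (Hardt et al., 2016), and this growth is unavoidable in general (Zhang et al., 2022; Zhang, Teng & Zhang, 2023). *Optimization-dependent* bounds improve on it when the initial risk or the training errors are small (Kuzborskij & Lampert, 2018; Lei & Ying, 2020).

In D-SGD (Nedić & Ozdaglar, 2009; Lian et al., 2017), $m$ agents with $n$ examples each combine local gradient steps with averaging through a mixing matrix $W$. Some stability bounds deteriorate as the spectral gap of $W$ shrinks (Sun et al., 2021; Zhu et al., 2022). Richards & Rebeschini (2020) and Le Bars et al. (2024) showed, for the two standard variants, that the centralized bound $2L^2\eta T/(mn)$ holds on every graph. Here $L$ is the Lipschitz constant, $\eta$ the stepsize and $T$ the number of iterations. For $\beta$-smooth losses, Le Bars et al. (2024, Theorem 5.3) also proved the refined bound

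$$
\epsilon_{\rm gen}\le \frac{2\sqrt2\,L\sqrt{\eta T\Delta_{\rm loc}}}{mn}+\frac{2L\sigma\eta T(1+\sqrt{\eta\beta})}{mn}+\frac{2L^2\eta T\,C_W}{mn}. \tag{1}
$$

In it, $\Delta_{\rm loc}$ is the average initial suboptimality of the local empirical risks, $\sigma^2$ bounds the gradient variance, and $C_W=\sum_{s\ge0}\|W^s-W^{s+1}\|_2$. They concluded that a poorly connected graph can help when the noise is low, a regime they simulate with $n=1$.

This conclusion needs a finer analysis. If $W\ne I$ is symmetric with positive diagonal, then $C_W\ge\|I-W^t\|_2\to1$. So (1) never improves on the worst-case bound when the agents communicate at all. Later work gives bounds in terms of training errors (Zeng & Lei, 2025), in terms of initialization and heterogeneity (Ye et al., 2025), and with high probability (Wang et al., 2026). To our knowledge, none of it identifies the graphs on which a small initial risk helps, or gives a matching lower bound graph by graph.

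### 1.1. Contributions

We answer this question for the variant of D-SGD to which (1) applies. Table 1 shows some consequences.

**(1)** In Section 3, we prove a stability and generalization bound in which the graph enters through **minimum spanning trees for an effective-resistance metric**.

**(2)** In Section 4, we show that the stability bound is **optimal on each graph**, up to logarithmic factors, for all $m$, $n$, $T$ and all values of the constants of the problem. The same construction gives matching lower bounds on the generalization error, under conditions stated there.

**(3)** In Section 5, we evaluate the bound on all connected regular graphs. It depends only on the self-weight: **in the worst case, laziness helps and sparsity does not**.

*Table 1. Worst-case generalization error for $n=1$ and $T\le m^2$. The quantities $L,\beta,\eta$ and the initial risk $\Delta\ge L^2/\beta$ are treated as constants.*

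| Mixing matrix | Le Bars et al. (2024) | This paper |
|---|---|---|
| Identity | $O(\sqrt T/m)$ | $\tilde\Theta(\sqrt T/m)$ |
| Ring, self-weight $1-\tau$, $0<\tau\le\frac12$ | $O(T/m)$ | $\tilde\Theta(\sqrt{T+\tau T^2}/m)$ |
| Ring, expander or complete graph, self-weight $\frac12$ | $O(T/m)$ | $\tilde\Theta(T/m)$ |
| Weakly linked pairs (Remark 5.2) | $O(T/m)$ | $O(\sqrt T/m)$ |

## 2. Background

### 2.1. Stability and Generalization of D-SGD

Agent $k\in[m]$ holds examples $S_k=(Z_{1k},\dots,Z_{nk})$ drawn from $\mathcal D_k$, all draws being independent. Its empirical risk is $R_{S_k}(\theta)=\frac1n\sum_i\ell(\theta;Z_{ik})$. We set $R_S=\frac1m\sum_kR_{S_k}$ and $R=\mathbb E R_S$. We study Variant B of Le Bars et al. (2024), started at the origin without loss of generality:

$$
\theta_k^{t+1}=\sum_{l}W_{kl}\theta_l^t-\eta g_k^t,\qquad g_k^t=\nabla\ell(\theta_k^t;Z_{I_k^tk}),\qquad\theta_k^0=0\in\mathbb R^d .
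$$

The indices $I_k^t$ are independent and uniform on $[n]$. Let $\tilde S$ be an independent copy of $S$, and let $S^{(ij)}$ be $S$ with $Z_{ij}$ replaced by $\tilde Z_{ij}$. Using the same indices in both runs, define

$$
\epsilon_{\rm stab}=\frac1{m^2n}\sum_{k,j,i}\mathbb E\big\|\theta_k^T(S)-\theta_k^T(S^{(ij)})\big\|,\qquad
\epsilon_{\rm gen}=\frac1m\sum_k\big|\mathbb E[R(\theta_k^T)-R_S(\theta_k^T)]\big| .
$$

The first quantity is on-average model stability, averaged over the agents. For $L$-Lipschitz losses, $\epsilon_{\rm gen}\le L\epsilon_{\rm stab}$ (Lei & Ying, 2020), and this is how (1) is proved.

We write $\lesssim$ for inequalities up to absolute constants. The notation $\tilde\Theta$ also hides powers of $\log(2mT)$.

### 2.2. The Resistance Metric

Regard the agents as an electrical network with conductances $w_{kl}=W_{kl}$ for $k\ne l$. Add a *ground* vertex $0$, joined to each agent by a conductance $w_{k0}=1/T$. With the convention $e_0=0$, the effective resistances are

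$$
\mathrm{res}(j,l)=(e_j-e_l)^\top G\,(e_j-e_l),\qquad G=\big(I-W+\tfrac1TI\big)^{-1}.
$$

They form a metric on $\{0\}\cup[m]$, and $\mathrm{res}(j,0)=G_{jj}\le T$.

**Definition 2.1.** For a nonempty $U\subseteq[m]$, $\mathrm{MST}(U)$ is the least total length, in the metric $\mathrm{res}$, of a tree with vertex set $U\cup\{0\}$.

Spanning trees of this kind are classical in the study of cover times (Coppersmith et al., 1996).

### 2.3. Assumptions

**Assumption 2.2** *(Loss).* Each $\ell(\cdot;z)$ is nonnegative, convex, $L$-Lipschitz and $\beta$-smooth.

**Assumption 2.3** *(Initial risk).* $R(0)\le\Delta$.

**Assumption 2.4** *(Mixing matrix and stepsize).* $W\in[0,1]^{m\times m}$ is symmetric and stochastic, and $0<\eta\le\min_kW_{kk}/\beta$.

The graph may be disconnected. The stepsize range is half of the one allowed in (1). By *worst case* we mean the supremum over all finite dimensions, losses and distributions that satisfy Assumptions 2.2 and 2.3.

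**Remark 2.5.** We always have $\Delta_{\rm loc}\le R(0)$. For $n=1$, the two coincide once each loss is shifted to have infimum zero, and $\sigma=0$. Our class of problems is then exactly the low-noise class of (1).

## 3. An Optimization-Dependent Bound for Every Graph

Our results are expressed through the quantity

$$
\varepsilon^\star=\frac{\eta T}{mn}\ \max_{\emptyset\ne U\subseteq[m]}\ \frac{|U|}{m}\,\min\left\{L,\ \sqrt{\frac{m\beta\Delta}{|U|}},\ n\sqrt{\frac{m\Delta}{\eta\,\mathrm{MST}(U)}}\right\}. \tag{2}
$$

**Theorem 3.1.** *Under Assumptions 2.2–2.4,*

$$
\epsilon_{\rm gen}/L\ \le\ \epsilon_{\rm stab}\ \le\ 50\,(1+\log m)^{3/2}\,\varepsilon^\star .
$$

*Sketch of proof (see Appendix B for details).* We follow a perturbation of agent $j$ as it leaves a set of agents containing $j$. What crosses an edge is limited by the disagreement between the two models at its ends. The total influence of $j$ is therefore bounded by a minimum cut between $j$ and the ground, with disagreements as capacities. The initial risk bounds a weighted sum of the squares of these capacities. By Foster's theorem, large cuts around all agents of $U$ force that sum to be proportional to $\mathrm{MST}(U)$ or larger, up to a logarithm. ∎

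The first entry of the minimum in (2) gives the graph-independent bound. The second comes from the self-bounding property of smooth nonnegative losses, as in Lei & Ying (2020). The third is new and carries all the dependence on $W$. The maximum over $U$ reflects that the initial risk may be concentrated on a few agents.

## 4. A Matching Lower Bound

To state the result for the generalization error we need one more parameter. Let $M\le m$ be the least integer such that every agent $r$ has a set $\mathcal N_r$ of at most $M$ agents with $\sum_{k\in\mathcal N_r}(W^t)_{rk}\ge\frac12$ for all $0\le t\le T$.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $m,n,T\ge1$ and $L,\beta,\Delta>0$, let $(W,\eta)$ satisfy Assumption 2.4, and let $K\ge C\log(2mT)$. Then there is a problem satisfying Assumptions 2.2 and 2.3 for which:*

*(a) $\epsilon_{\rm stab}\gtrsim\varepsilon^\star/K^5$;*

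*(b) $\epsilon_{\rm gen}\gtrsim L\varepsilon^\star/K^8$, provided that $L^2\le\beta\Delta$ and that*

$$
\text{(i)}\ \ \varepsilon^\star\ge K^6\frac{LM}{\beta m}\qquad\text{or}\qquad\text{(ii)}\ \ \max_jG_{jj}<K^7\frac n{\eta\beta}.
$$

*Sketch of proof (see Appendix C for details).* The obvious construction lets each example push a private coordinate. For $n=1$, pushing with force $\gamma$ throughout training uses about $\eta\gamma^2G_{jj}$ of the initial risk. On the ring $G_{jj}\approx\sqrt T$, so this gives $T^{3/4}/m$ where we need $T/m$.

We therefore let many agents share one displacement. We cut a tour of the spanning tree into blocks, and give each block one coordinate for every set of examples it could hold. A single agent pays to raise the coordinate of the empty set. Each example $z$ ties the coordinate of $A$ to that of $A\cup\{z\}$, at no cost in initial risk. If the signal travels far enough up the lattice of subsets, the model depends strongly on every example at once.

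The difficulty is that the ties are enforced at different agents, whose models disagree. We weight the lattice by a hierarchical random ordering of the examples. With these weights, the resistance met by the signal is proportional to the length of the block, up to logarithms, plus a fixed cost per agent (Lemma C.1). The blocks together then use initial risk in proportion to $\mathrm{MST}(U)$, plus those fixed costs. ∎

Theorems 3.1 and 4.1(a) show that the worst-case stability is $\tilde\Theta(\varepsilon^\star)$ on every graph. Since $M\le m$, part (b) shows that on every graph the worst-case generalization error is at least $\tilde\Omega(L\varepsilon^\star)-L^2/\beta$ when $L^2\le\beta\Delta$. Section 5 removes the additive term for the usual topologies. The condition $L^2\le\beta\Delta$ holds up to a constant for the logistic loss, for example.

**Remark 4.2.** The construction builds on earlier ideas. Exponentially many directions were used to force overfitting by Feldman (2016). Iterates that encode the training set appear in Schliserman et al. (2024) and Livni (2024). Zhang, Teng & Zhang (2023) couple a shared coordinate to per-example coordinates, which resembles the first level of our lattice. Flows on the subset lattice are the basis of the learning graphs of Belovs (2012). Our random ordering borrows the dyadic noise of Dwork et al. (2010).

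## 5. Laziness versus Sparsity

Let $\tau=1-\mathrm{tr}(W)/m$ be the average weight that an agent gives to its neighbors, and set

$$
\varepsilon_\tau=\min\left\{\frac{\eta T\min\{L,\sqrt{\beta\Delta}\}}{mn},\ \ \frac{\sqrt{\eta T\Delta\,(1+\tau T)}}{m},\ \ \sqrt{\eta T\Delta}\right\}.
$$

**Theorem 5.1.** *Let Assumptions 2.2–2.4 hold.*

*(a) On every graph, $\epsilon_{\rm gen}/L\le\epsilon_{\rm stab}\le18\,\varepsilon_\tau$.*

*(b) Let $W=(1-\tau)I+\tau P$, where $P$ is the simple random walk on any connected regular simple graph. Then the worst-case stability is $\tilde\Theta(\varepsilon_\tau)$.*

*(c) In the setting of (b), let $L^2\le\beta\Delta$. Suppose that the graph is a ring, or that $1-\lambda_2(W)\gtrsim\eta\beta/(n\log(2mT))$. Then the worst-case generalization error is $\tilde\Theta(L\varepsilon_\tau)$.*

The proof is in Appendix D. The spectral condition in (c) covers complete graphs, expanders and hypercubes with constant $\tau$.

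**Discussion of the bound.** Let $L^2\le\beta\Delta$. The middle term of $\varepsilon_\tau$ beats the graph-independent bound exactly when $\tau+1/T<\eta L^2/(n^2\Delta)$. For $n=1$, it interpolates between the rate $\sqrt T/m$ of local SGD and the rate $T/m$. This confirms the intuition of Le Bars et al. (2024) that matrices close to the identity are more stable, which (1) cannot show.

For constant $\tau$, on the other hand, $\varepsilon_\tau$ is of order $\min\{L\eta T/(mn),\sqrt{\eta T\Delta}\}$. The second term merely bounds the norm of the iterates. Until that level is reached, the graph-independent bound is attained on the ring as on the complete graph, even without gradient noise. This is a worst-case statement, and a sparse graph may still help on a particular problem.

**Remark 5.2.** Beyond uniform weights, the trace and the spectral gap do not determine the answer. Let $W=(1-m^{-2})W_0+m^{-3}\mathbf 1\mathbf 1^\top$, where $W_0$ averages within $m/2$ disjoint pairs. Like the ring, it has constant $\tau$ and a spectral gap of order $m^{-2}$. Yet $\epsilon_{\rm stab}\lesssim\sqrt{\eta T\Delta}/m$ for $T\le m^2$ (Appendix D).

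## 6. Conclusion

We have characterized, on every graph and up to logarithmic factors, the stability that a bound on the initial risk can guarantee for D-SGD. The relevant feature of the graph is the length of its resistance spanning trees. For regular graphs with uniform weights, it reduces to the self-weight.

Some questions remain open. We have not optimized the logarithmic factors. The hard problems have very large dimension and heterogeneous local distributions, so better bounds may hold in low dimension or for identical distributions. Finally, on general graphs our generalization lower bound carries an additive term $L^2/\beta$, and we do not know whether stability is tight for generalization below that level.

# Appendix

## A. Technical lemmas

We stack the local models into a matrix $\Theta$ and use the Frobenius norm. Its energy in the grounded network is

$$
\mathcal E(\Theta)=\langle\Theta,G^{-1}\Theta\rangle=\sum_{k<l}W_{kl}\|\theta_k-\theta_l\|^2+\tfrac1T\|\Theta\|^2 .
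$$

By Cauchy–Schwarz, for every $b\in\mathbb R^m$,

$$
\Big\|\sum_kb_k\theta_k\Big\|^2\le b^\top Gb\cdot\mathcal E(\Theta),\qquad\text{so that}\qquad\|\theta_j-\theta_l\|^2\le\mathrm{res}(j,l)\,\mathcal E(\Theta). \tag{3}
$$

The first two lemmas are known.

**Lemma A.1** (Le Bars et al., 2024, proof of Theorem 3.1 and Appendix D.1). *Let the loss be convex and $\beta$-smooth, and let $\eta\le2\min_kW_{kk}/\beta$. Then $u_k^t=\mathbb E\|\theta_k^t(S)-\theta_k^t(S^{(ij)})\|$ satisfies*

$$
u_k^{t+1}\le\sum_lW_{kl}u_l^t+\mathbf 1_{\{k=j\}}\frac{2\eta}n\,\mathbb E\|\nabla\ell(\theta_j^t;Z_{ij})\|.
$$

**Lemma A.2** (Foster, 1949; Dörfler & Bullo, 2013; Lyons & Peres, 2016). *Consider a finite connected network with conductances $w$.*

1. *Effective resistance is a metric, and it does not increase when edges are added.*
2. *The sum $\sum_{\{x,y\}}w_{xy}\,\mathrm{res}(x,y)$ equals the number of vertices minus one.*
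3. *Every vertex set $P$ carries a connected network, its Kron reduction, in which the energy of a function equals the energy of its harmonic extension. It has the same effective resistances on $P$.*

For the next two lemmas, fix $S$ and take expectations over the indices only. D-SGD is SGD with stepsize $\eta$ on the penalized objective (Yuan et al., 2016)

$$
F(\Theta)=\sum_kR_{S_k}(\theta_k)+\frac1{2\eta}\langle\Theta,(I-W)\Theta\rangle .
$$

Put $f_t=\mathbb EF(\Theta^t)$, $s_t=\sum_k\mathbb E\|g_k^t\|^2$ and $\alpha=\eta\beta\le1$. Recall that a nonnegative $\beta$-smooth function satisfies $\|\nabla\ell\|^2\le2\beta\ell$.

**Lemma A.3** *(A priori bounds). For every $u\ge0$,*

$$
\mathbb E\|\Theta^u\|^2\le4\eta uf_0,\qquad\sum_{t<u}s_t\le8\beta uf_0,\qquad\sum_{t<u}f_t\le17uf_0 .
$$

*Proof.* Fix an example and let $g=\nabla\ell(\theta)$. Convexity, smoothness and self-bounding give

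$$
\langle g,\theta\rangle\ge\ell(\theta)-\ell(0)+\tfrac1{2\beta}\|g-\nabla\ell(0)\|^2\ge\tfrac3{4\beta}\|g\|^2-2\ell(0).
$$

Write $\theta_k^{t+1}=W_{kk}(\theta_k^t-\eta g_k^t/W_{kk})+\sum_{l\ne k}W_{kl}\theta_l^t$. By Jensen's inequality and $\eta/W_{kk}\le1/\beta$,

$$
\|\theta_k^{t+1}\|^2\le\sum_lW_{kl}\|\theta_l^t\|^2-2\eta\langle g_k^t,\theta_k^t\rangle+\tfrac\eta\beta\|g_k^t\|^2 .
$$

Hence $\mathbb E\|\Theta^{t+1}\|^2\le\mathbb E\|\Theta^t\|^2-\frac\eta{2\beta}s_t+4\eta f_0$, which proves the first two claims.

By Gershgorin's theorem, the eigenvalues of $W$ are at least $2\alpha-1$. So $F$ is convex and $(2-\alpha)/\eta$-smooth. The gradient noise has variance at most $s_t$. For any $Y$ determined by time $v\le t$, it follows that

$$
f_{t+1}\le f_t-\tfrac{\eta\alpha}2\mathbb E\|\nabla F(\Theta^t)\|^2+\eta s_t,
$$

$$
f_t-\mathbb EF(Y)\le\tfrac1{2\eta}\mathbb E\big[\|\Theta^t-Y\|^2-\|\Theta^{t+1}-Y\|^2\big]+\tfrac\eta2\mathbb E\|\nabla F(\Theta^t)\|^2+\tfrac\eta2s_t .
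$$

Eliminating $\nabla F$ and summing over $t$ gives

$$
\sum_{t=v}^{u-1}\big(f_t-\mathbb EF(Y)\big)\le\frac{\mathbb E\|\Theta^v-Y\|^2}{2\eta}+\frac{f_v-f_u}\alpha+\frac2\beta\sum_{t=v}^{u-1}s_t . \tag{4}
$$

Take $v=0$ and $Y=0$, and let $x_u=\sum_{t<u}(f_t-f_0)$. Then (4) gives $x_{u+1}\le(1-\alpha)x_u+16\alpha uf_0$. By induction, $x_u\le16uf_0$. ∎

The next proof adapts the suffix-averaging argument of Shamir & Zhang (2013).

**Lemma A.4** *(Last iterate). Let $u\ge1$ and $\nu=\frac2\beta\max_{t<u}s_t$. For every deterministic $Y$,*

$$
f_u\le F(Y)+\frac{\|Y\|^2}{2\eta u}+\frac{(f_0-F(Y))_+}{\eta\beta u}+\nu\,(2+\log u).
$$

*Proof.* For $v\le u$, let $\bar f_v=\big(\sum_{t=v}^{u-1}f_t+f_u/\alpha\big)/(u-v+1/\alpha)$. Inequality (4) with $Y=\Theta^v$ gives $\bar f_v-f_v\le\nu$. Thus, for $v<u$,

$$
\bar f_{v+1}=\bar f_v+\frac{\bar f_v-f_v}{u-v-1+1/\alpha}\le\bar f_v+\frac\nu{u-v}.
$$

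Hence $f_u=\bar f_u\le\bar f_0+\nu(1+\log u)$. Finally, (4) with $v=0$ gives

$$
(u+1/\alpha)\big(\bar f_0-F(Y)\big)\le\frac{\|Y\|^2}{2\eta}+\frac{f_0-F(Y)}\alpha+u\nu .\qquad∎
$$

Let $(J_t)$ be the Markov chain with transition matrix $W$. We write $\mathbb P_k$ for its law when $J_0=k$, and $T_B\ge0$ for its hitting time of a set $B$.

**Lemma A.5** *(Hitting probabilities). For every agent $r$, $\sum_{t<T}(W^t)_{rr}\le3G_{rr}$. If $r\in B$ and $\mathrm{res}(r,l)\le G_{rr}/4$ for all $l\in B$, then*

$$
\sum_{k\in\mathcal N_r}\mathbb P_k(T_B\le T/2)\ge\frac T{12G_{rr}},\qquad\sum_{k=1}^m\mathbb P_k(T_B\le T)\le\frac{6T}{G_{rr}} .
$$

*Proof.* For $|\lambda|\le1$ we have $(1-\lambda+1/T)\sum_{t<T}\lambda^t\le3$, which gives the first claim. Decomposing at the first visit to $r$ gives $\sum_{t\le T/2}(W^t)_{kr}\le3G_{rr}\,\mathbb P_k(T_B\le T/2)$. Summing over $k\in\mathcal N_r$ proves the second claim.

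Let $\phi=Ge_r/G_{rr}\ge0$. Then $\phi_r=1$, $\mathcal E(\phi)=1/G_{rr}$ and $\sum_k\phi_k=T/G_{rr}$. By (3), $\phi\ge\frac12$ on $B$. Since $W\phi\le(1+1/T)\phi$, the process $(1+1/T)^{-t}\phi_{J_t}$ is a nonnegative supermartingale. Optional stopping gives $\mathbb P_k(T_B\le T)\le2e\,\phi_k$, and we sum over $k$. ∎

## B. Proofs of Section 3

Given capacities $c_e\ge0$ on the edges of the grounded network, write $\|c\|^2=\sum_ec_e^2/w_e$. For $A\subseteq[m]$, let $c(\partial A)$ be the total capacity of the edges leaving $A$, including the edges to the ground.

**Lemma B.1** *(Cuts and spanning trees). Suppose that $c(\partial A)\ge s\ge0$ for every $A\subseteq[m]$ that meets $U$. Then $s^2\,\mathrm{MST}(U)\le16(1+\log m)\|c\|^2$.*

*Proof.* Let $P$ consist of the ground and $i\ge1$ points of $U$, with all pairwise resistances at least $x$. For $p\in P$, let $\phi_p$ be the harmonic extension from $P$ of the indicator of $p$. These functions are nonnegative and sum to one. The energy of $\phi_p$ is the weighted degree of $p$ in the Kron reduction. By Foster's identity in that network, the energies sum to at most $2i/x$.

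For $p\ne0$, set $\psi_p=(2\phi_p-1)_+$. These functions have disjoint supports, and their energies sum to at most $8i/x$. Let $|\nabla_e\psi_p|$ be the absolute difference of $\psi_p$ across the edge $e$. For $0\le y<1$, the set $\{\psi_p>y\}$ contains $p$ and not the ground. Integrating over $y$ gives $s\le\sum_ec_e|\nabla_e\psi_p|$. At most two of the $\psi_p$ vary along any given edge. Summing over $p$ and applying Cauchy–Schwarz,

$$
is\le\|c\|\Big(2\sum_{p\ne0}\sum_ew_e|\nabla_e\psi_p|^2\Big)^{1/2}\le\|c\|\sqrt{16i/x}.
$$

That is, $s^2x\le16\|c\|^2/i$.

Now start from the ground and repeatedly add the point of $U$ farthest from those already chosen. Let $x_i$ be its distance to them at step $i$. The $x_i$ are nonincreasing, so the ground and the first $i$ points are $x_i$-separated. Hence $s^2x_i\le16\|c\|^2/i$. Since $\mathrm{MST}(U)\le\sum_ix_i$, the lemma follows. ∎

**Proof of Theorem 3.1.** Define the influence of agent $j$ as

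$$
I_j=\frac1n\sum_{i,k}\mathbb E\|\theta_k^T(S)-\theta_k^T(S^{(ij)})\|,\qquad\text{so that}\qquad\epsilon_{\rm stab}=\frac1{m^2}\sum_jI_j .
$$

Note that $\mathbb E_Sf_0\le m\Delta$. Let $\bar g_j=\frac1T\sum_{t<T}\mathbb E\|g_j^t\|$. Summing Lemma A.1 over $k$ and $t$, and using Lemma A.3, we get

$$
I_j\le\frac{2\eta T}n\,\bar g_j,\qquad\bar g_j\le L,\qquad\sum_j\bar g_j^2\le8\beta m\Delta . \tag{5}
$$

Next define the capacities

$$
c_{kl}=\frac{W_{kl}}T\sum_{t<T}\mathbb E\|\theta_k^t-\theta_l^t\|,\qquad c_{k0}=\frac1T\mathbb E\|\theta_k^T\|.
$$

By Jensen's inequality and Lemma A.3, $\|c\|^2\le34\eta m\Delta+4\eta m\Delta=38\eta m\Delta$.

Fix $(i,j)$ and a set $A\subseteq[m]$ containing $j$. Summing Lemma A.1 over $k\notin A$ and using the symmetry of $W$ gives

$$
\sum_{k\notin A}u_k^{t+1}\le\sum_{k\notin A}u_k^t+\sum_{k\notin A,\ l\in A}W_{kl}\,(u_l^t-u_k^t).
$$

The two runs have the same law. By the triangle inequality, $u_l^t-u_k^t\le2\mathbb E\|\theta_l^t-\theta_k^t\|$, and $u_k^T\le2\mathbb E\|\theta_k^T\|$ for $k\in A$. Therefore

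$$
I_j\le2T\,c(\partial A)\qquad\text{whenever }j\in A\subseteq[m]. \tag{6}
$$

Relabel the agents so that $I_1\ge\dots\ge I_m$, and let $U=[p]$. By (6), Lemma B.1 applies with $s=I_p/(2T)$. Together with (5), this gives

$$
I_p\le\frac{\eta T}n\min\left\{2L,\ 6\sqrt{\frac{m\beta\Delta}p},\ 50\sqrt{1+\log m}\ \,n\sqrt{\frac{m\Delta}{\eta\,\mathrm{MST}(U)}}\right\}.
$$

Hence $I_p/m^2\le50\sqrt{1+\log m}\ \varepsilon^\star/p$. Summing over $p$ completes the proof. ∎

## C. Proofs of Section 4

Throughout, the constant $C$ of Theorem 4.1 is taken large enough.

### C.1. Setup

Let $U$ attain the maximum in (2), and define

$$
L_0=\min\Big\{L,\sqrt{\tfrac{m\beta\Delta}{|U|}}\Big\},\qquad\gamma=\min\Big\{\tfrac{L_0}n,\sqrt{\tfrac{m\Delta}{\eta\,\mathrm{MST}(U)}}\Big\},\qquad\kappa=\frac{K^7n^2}{\eta\beta}.
$$

Then $\varepsilon^\star=\eta T\gamma|U|/m^2$, and $L_0=L$ if $L^2\le\beta\Delta$. Call $j\in U$ *light* if $G_{jj}<\kappa/n$, and *heavy* otherwise. Under condition (ii), every agent of $U$ is light.

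We use the one-sided Huber function

$$
h_{\lambda,b}(x)=\max_{0\le p\le\lambda}\Big(px-\frac{p^2}{2b}\Big). \tag{7}
$$

It is nonnegative, nondecreasing, convex, $\lambda$-Lipschitz and $b$-smooth, and it vanishes for $x\le0$. For an orthogonal projection $Q$, the function $\theta\mapsto h_{\lambda,b}(\|Q\theta\|)$ is also convex, $\lambda$-Lipschitz and $b$-smooth.

Let $\mathcal D_j$ be uniform on $\mathcal Z_j$, where the $\mathcal Z_j$ are disjoint sets of size $N$. We write $j(z)$ for the agent with $z\in\mathcal Z_{j(z)}$. Agents outside $U$ have zero loss. Heavy agents will be grouped into blocks. The losses of each light agent and of each block depend only on a private group of coordinates, so these groups can be analyzed separately.

By exchangeability, $\epsilon_{\rm gen}\ge m^{-2}\sum_j\mathrm{Gap}_j$, where

$$
\mathrm{Gap}_j=\frac1n\sum_{i,k}\mathbb E\big[\ell(\theta_k^T(S^{(ij)});Z_{ij})-\ell(\theta_k^T(S);Z_{ij})\big].
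$$

A term of the loss that is the same for all $z\in\mathcal Z_j$ contributes zero, so we drop such terms from $\mathrm{Gap}_j$. It suffices to show that, on average over $j\in U$,

$$
I_j\gtrsim\eta T\gamma/K^5,\qquad\text{and, under the conditions of (b),}\qquad\mathrm{Gap}_j\gtrsim L\eta T\gamma/K^8 . \tag{8}
$$

The iterates have norm at most $\eta LT$ whatever $N$ is. So the event that two examples of $(S,\tilde S)$ coincide has a vanishing effect as $N\to\infty$. We may therefore prove (8) for fixed $(S,\tilde S)$ with distinct examples, and then take $N$ large. From now on, expectations are over the indices only.

### C.2. Light agents

For a light agent $j$, use one coordinate $\theta(z)$ for each $z\in\mathcal Z_j$, and set

$$
\ell(\theta;z)=h\big(x_0-\theta(z)\big),\qquad h=h_{\lambda,\beta},\quad\lambda=L_0/K^4,\quad x_0=7K^7\lambda/\beta .
$$

The initial losses of the light agents sum to at most $|U|\lambda x_0\le7m\Delta/K$.

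If $z$ is not in the training set, its coordinate stays zero at all agents. If it is, then $y^t=(\theta_k^t(z))_k$ satisfies

$$
y^{t+1}=Wy^t+\eta\,\mathbf 1_{\{z\text{ drawn at time }t\}}\,h'(x_0-y_j^t)\,e_j .
$$

Since $\eta\beta\le W_{jj}$, the entries of $y^t$ stay in $[0,x_0]$. By Lemma A.5, for $t\le T$,

$$
\mathbb Ey_j^t\le3\eta\lambda G_{jj}/n\le(x_0-\lambda/\beta)/2 .
$$

By Markov's inequality, $h'(x_0-y_j^t)=\lambda$ with probability at least $\frac12$. Hence $\sum_k\mathbb Ey_k^T\ge\eta\lambda T/(2n)$, and $I_j\ge\eta T\gamma/(2K^4)$.

By convexity, $h(x_0)-h(x_0-y)\ge y\,h(x_0)/x_0\ge\lambda y/2$ for $y\in[0,x_0]$. So $\mathrm{Gap}_j\ge L_0\eta T\gamma/(4K^8)$. This proves (8) for light agents.

### C.3. Blocks of heavy agents

List the heavy agents in the depth-first order of a minimum spanning tree of $U\cup\{0\}$. By the triangle inequality, the resistances between consecutive agents of the list sum to at most $2\,\mathrm{MST}(U)$. For an interval $B$ of the list, let $\mathrm{len}(B)$ be the corresponding sum within $B$.

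Cut the list into blocks greedily. A block $B$ starts with the first unused agent $r$, its *root*. It takes further agents for as long as the result satisfies $K^6\mathrm{len}(B)+|B|\kappa\le G_{rr}$. For each block, put

$$
\Gamma=G_{rr},\quad q=\min\Big\{1,\frac\Gamma\kappa\Big\},\quad\delta=\frac{\eta\Gamma\gamma}{K^5},\quad a=\frac\delta{\sqrt q},\quad\mu=\frac{Ka}{\eta\Gamma},\quad\Phi=\mu a .
$$

By construction,

$$
\mathrm{len}(B)\le\Gamma/K^6,\qquad q|B|\kappa\le\Gamma,\qquad qn\ge1,\qquad\eta\beta T\ge\eta\beta\Gamma\ge K^7,\qquad|B|\ge2\Rightarrow q=1. \tag{9}
$$

For a block other than the last, let $B^+$ be $B$ together with the next agent. Then $\max\{\Gamma,\kappa\}\le K^6\mathrm{len}(B^+)+(|B|+1)\kappa$. For the last block, $\Gamma\le\mathrm{MST}(U)$. Since $\Phi=K^{-9}\eta\gamma^2\max\{\Gamma,\kappa\}$, we obtain

$$
\sum_B\Phi\le K^{-9}\eta\gamma^2\big(3K^6\,\mathrm{MST}(U)+2|U|\kappa\big)\le5m\Delta/K^2 . \tag{10}
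$$

### C.4. The loss of a block

Fix a block $B=\{j_0=r,j_1,\dots\}$, and let $S_B$ be the set of its $n|B|$ training examples. Its coordinates are indexed by

$$
\Omega=\Big\{A\subseteq\bigcup_{j\in B}\mathcal Z_j:\ |A\cap\mathcal Z_j|\le n\text{ for all }j\Big\}.
$$

**A shallow tree.** For $i\ge1$, let the parent of $j_i$ be $\mathrm{pa}(j_i)=j_{i-2^v}$, where $2^v$ is the largest power of two dividing $i$. This tree has depth at most $D=\lceil\log_2m\rceil\le K-1$. Edges with the same $v$ span non-overlapping intervals of the list. Therefore

$$
\sum_{l\in B\setminus\{r\}}\mathrm{res}(l,\mathrm{pa}(l))\le D\,\mathrm{len}(B). \tag{11}
$$

Write $l\preceq z$ if $l\ne r$ lies on the tree path from $r$ to $j(z)$, the endpoint $j(z)$ included.

**The weights.** Take independent variables $\xi_x$, for $x\in(B\setminus\{r\})\cup S_B$, with density $\varphi(\xi)=\frac{15}{16}(1-\xi^2)^2$ on $[-1,1]$. Take also independent Bernoulli($q$) variables $\chi_z$, for $z\in S_B$. For $|y|\le D+1$, define the random set

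$$
A_y=\Big\{z\in S_B:\ \chi_z=1\ \text{ and }\ y+\xi_z+\sum_{l\preceq z}\xi_l>0\Big\}.
$$

Then $A_{-D-1}=\emptyset$, and $A_{D+1}$ has law $\pi_1(A)=q^{|A|}(1-q)^{n|B|-|A|}$. Let $\pi_0$ be the point mass at $\emptyset$, and let $\pi_2$ be the law of $A_y$ for uniform $y$. Set

$$
\pi=(\pi_0+\pi_1+\pi_2)/3 .
$$

Every subset of $S_B$ has positive mass, as one sees by taking $y$ and the $\xi_l$ close to zero. By symmetry, $\pi(A)$ depends only on the counts $|A\cap\mathcal Z_j|$. It therefore extends to a positive function on $\Omega$ that does not depend on the training set.

**The loss.** Write $A+z$ for $A\cup\{z\}$. For $z\in\bigcup_{j\in B}\mathcal Z_j$, let $Q_z$ be the orthogonal projection onto the span of the following vectors, one for each $A\in\Omega$ with $z\notin A$:

$$
\sqrt{\pi(A+z)}\,e_A-\sqrt{\pi(A)}\,e_{A+z}\quad\text{if }A+z\in\Omega,\qquad\qquad e_A\quad\text{otherwise}.
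$$

These vectors have disjoint supports. With $L_1=L_0/K^2$ and $\beta_1=\beta/K^2$, define

$$
\ell(\theta;z)=h_{L_1,\beta_1}\big(\|Q_z\theta\|\big)+\mathbf 1_{\{j(z)=r\}}\,h_{\mu,\beta_1}\big(a-\theta(\emptyset)\big).
$$

This loss is nonnegative, convex and $2\beta_1$-smooth. It is $L$-Lipschitz because $\mu=\gamma/(K^4\sqrt q)\le L/K^4$. The initial losses of the agents of the block sum to at most $\Phi$. By (10) and Section C.2, Assumptions 2.2 and 2.3 hold.

**Two invariants.** For $z\in S_B$, the projection $Q_z$ preserves the space $\mathcal H=\mathrm{span}\{e_A:A\subseteq S_B\}$. So all iterates lie in $\mathcal H$.

The iterates also have nonnegative entries. Indeed, the gradient of the first term is $bQ_z\theta$ for some $b\in[0,\beta_1]$, and the matrix $W_{jj}I-\eta bQ_z$ has nonnegative entries. The second term can only increase $\theta(\emptyset)$.

**Training and fresh examples.** For $\theta\in\mathcal H$, write $\theta(A)=\sqrt{\pi(A)}\,V(A)$, and define the linear functional

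$$
\Lambda(\theta)=\sum_{A\subseteq S_B}\pi_1(A)V(A).
$$

Its coefficients are nonnegative. Since $\pi_1\le3\pi$, we have $|\Lambda(\theta)|\le\sqrt3\,\|\theta\|$.

For a training example $z\in S_B$, let $V^z$ be the conditional expectation of $V$ under $\pi$ given $A\setminus\{z\}$. Then

$$
\|Q_z\theta\|^2=\sum_{A\subseteq S_B\setminus\{z\}}\frac{\pi(A)\pi(A+z)}{\pi(A)+\pi(A+z)}\big(V(A)-V(A+z)\big)^2=\mathbb E_\pi(V-V^z)^2 . \tag{12}
$$

For a fresh example $z\notin S_B$, we have $\|Q_z\theta\|^2=\sum_{A\subseteq S_B}\omega(A)V(A)^2$. Here $\omega(A)$ is the fraction in (12) if $A+z\in\Omega$, and $\omega(A)=\pi(A)$ otherwise.

In the first case, let $x=q^{|A|}(1-q)^{n|B|-|A|-1}$. Then $\pi(A)\ge(1-q)x/3$ and $\pi(A+z)\ge qx/3$, so $\omega(A)\ge q(1-q)x/3$. In both cases, $\omega(A)\ge q\,\pi_1(A)/3$. By Jensen's inequality,

$$
\|Q_z\theta\|\ge\sqrt{q/3}\ \Lambda(\theta)\qquad(z\notin S_B). \tag{13}
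$$

### C.5. Transport through the lattice

**Lemma C.1.** *For all $\theta_1,\dots,\theta_m\in\mathcal H$,*

$$
\Big|\Lambda(\theta_r)-\frac{\theta_r(\emptyset)}{\sqrt{\pi(\emptyset)}}\Big|\le11K\Big(\sqrt{K\,\mathrm{len}(B)\,\mathcal E(\Theta)}+\sqrt q\sum_{z\in S_B}\|Q_z\theta_{j(z)}\|\Big).
$$

*Proof.* Let $V_k$ correspond to $\theta_k$. In this proof, expectations are over $(\xi,\chi)$. The left-hand side equals $|\mathbb EV_r(A_{D+1})-\mathbb EV_r(A_{-D-1})|$.

The scores $\zeta_x=-\varphi'(\xi_x)/\varphi(\xi_x)$ are independent, with mean $0$ and variance $10$. The density $\varphi$ is $C^1$ with compact support. So for any function $V$, the mean $\mathbb EV(A_y)$ is a $C^1$ function of shifts applied to the $\xi_x$, with partial derivatives $\mathbb E[V(A_y)\zeta_x]$.

Increasing $y$ has the same effect as shifting all the $\xi_z$. Shifting $\xi_l$ has the same effect as shifting all the $\xi_z$ with $l\preceq z$. Omitting the argument $A_y$, we get

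$$
\frac d{dy}\mathbb EV=\sum_z\mathbb E[V\zeta_z],\qquad\mathbb E[V\zeta_l]=\sum_{z:\,l\preceq z}\mathbb E[V\zeta_z].
$$

For each $z$ we have $V_r=V_{j(z)}+\sum_{l\preceq z}(V_{\mathrm{pa}(l)}-V_l)$. Combining the three identities,

$$
\frac d{dy}\mathbb EV_r=\sum_z\mathbb E[V_{j(z)}\zeta_z]+\mathbb E\Big[\sum_{l\in B\setminus\{r\}}\zeta_l\,(V_{\mathrm{pa}(l)}-V_l)\Big]. \tag{14}
$$

Consider the first sum. The score $\zeta_z$ is independent of $(A_y\setminus\{z\},\chi_z)$, and $z\notin A_y$ when $\chi_z=0$. Hence

$$
\big|\mathbb E[V_{j(z)}\zeta_z]\big|=\big|\mathbb E[(V_{j(z)}-V^z_{j(z)})\chi_z\zeta_z]\big|\le\Big(10\,q\,\mathbb E(V_{j(z)}-V^z_{j(z)})^2\Big)^{1/2}.
$$

The last term of (14) is $\mathbb E\sum_kb_kV_k$, with $b=\sum_l\zeta_l(e_{\mathrm{pa}(l)}-e_l)$. By independence and (11), $\mathbb E\,b^\top Gb\le10D\,\mathrm{len}(B)$. By (3) and Cauchy–Schwarz, this term is at most

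$$
\Big(10D\,\mathrm{len}(B)\ \mathbb E\,\mathcal E\big((V_k(A_y))_k\big)\Big)^{1/2}
$$

in absolute value.

Now integrate (14) over $y$ and use the concavity of the square root. This gives a factor $2(D+1)\le2K$ and replaces the law of $A_y$ by $\pi_2\le3\pi$. We conclude with (12), the identity $\sum_A\pi(A)\,\mathcal E\big((V_k(A))_k\big)=\mathcal E(\Theta)$, and $2\sqrt{30}<11$. ∎

### C.6. The iterates inside a block

We apply Lemmas A.3 and A.4 to the coordinates of the block, on which agents outside $B$ have zero loss. Here $f_0\le\Phi$, and $s_t\le4\beta_1f_t$ by self-bounding. For $u\le T$, the last term of Lemma A.4 is thus at most $\max_{t<u}f_t/K$. Taking $Y=0$ and using induction, and then Lemma A.3, we get for all $t\le T$

$$
f_t\le2\Phi,\qquad\mathbb E\,\mathcal E(\Theta^t)\le2\eta f_t+4\eta f_0\le8Ka^2/\Gamma . \tag{15}
$$

**The agents of the block nearly agree.** By (3), (9) and (15), for $j,l\in B$ and $t\le T$,

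$$
\mathbb E\|\theta_j^t-\theta_l^t\|\le\delta/K^2 . \tag{16}
$$

Here we used that $a=\delta$ whenever $B$ has at least two agents.

**The training examples are nearly fitted.** Take $p=n\gamma/K^2\le L_1$ in (7). This gives $x\le h_{L_1,\beta_1}(x)/p+p/(2\beta_1)$. By (15) and (9), for $t\le T$,

$$
\frac1{n|B|}\sum_{z\in S_B}\mathbb E\|Q_z\theta_{j(z)}^t\|\le\frac{2\Phi}{|B|p}+\frac p{2\beta_1}=\frac{2\delta}{K^2qn|B|}+\frac{\delta\kappa}{2K^2n\Gamma}\le\frac{3\delta}{K^2qn|B|}. \tag{17}
$$

**The coordinate of the empty set is raised.** Let $\phi=Ge_r/\Gamma$, and define $Y_k\in\mathcal H$ by $Y_k(A)=a\phi_k\sqrt{\pi(A)/\pi(\emptyset)}$. By (12) and $Y_r(\emptyset)=a$, every training loss vanishes at $Y$. Moreover, $\mathcal E(Y)\le3a^2/\Gamma$. For $T/2\le t\le T$, Lemma A.4 and (9) give

$$
f_t\le\frac{\mathcal E(Y)}\eta+\frac{2\Phi}{\eta\beta T}+\frac{2\Phi}K\le\frac{6\Phi}K .
$$

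By (7), $f_t\ge\mu\big(a-\mathbb E\theta_r^t(\emptyset)\big)-\mu^2/(2\beta_1)$. Since $\Phi=\mu a$ and $\mu/\beta_1\le a/K^4$, it follows that $\mathbb E\theta_r^t(\emptyset)\ge(1-7/K)\,a$.

**The signal crosses the lattice.** Take expectations in Lemma C.1. By (9), (15) and (17), its right-hand side has mean at most $11K(\sqrt8+3)\,a/K^2\le65a/K$. Hence $\mathbb E\Lambda(\theta_r^t)\ge(1-72/K)\,a$. With (16), we obtain

$$
\mathbb E\Lambda(\theta_l^t)\ge a/2\qquad\text{for all }l\in B\text{ and }T/2\le t\le T. \tag{18}
$$

### C.7. Theorem 4.1

On the coordinates of the block, agents outside $B$ only average. Unrolling their updates gives, for every agent $k$,

$$
\theta_k^T=\sum_{t=0}^T\sum_{l\in B}\mathbb P_k(T_B=t,\,J_t=l)\ \theta_l^{T-t}.
$$

Lemma A.5 applies by (9). Put $X=\delta T/\Gamma=\eta T\gamma/K^5$.

Since $\Lambda$ is nonnegative on all iterates, (18) gives $\mathbb E\Lambda(\theta_k^T)\ge\frac a2\,\mathbb P_k(T_B\le T/2)$. Apply this to the run on $S^{(ij)}$, with $j\in B$. For that run $Z_{ij}$ is a fresh example. By (13) and Lemma A.5,

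$$
\sum_{k\in\mathcal N_r}\mathbb E\|Q_{Z_{ij}}\theta_k^T(S^{(ij)})\|\ge X/42 . \tag{19}
$$

For the run on $S$, (16), (17) and $qn\ge1$ give $\frac1{n|B|}\sum_{z\in S_B}\mathbb E\|Q_z\theta_l^t\|\le4\delta/K^2$ for all $l\in B$ and $t\le T$. By the triangle inequality and Lemma A.5,

$$
\frac1{n|B|}\sum_{j\in B}\sum_{i,k}\mathbb E\|Q_{Z_{ij}}\theta_k^T(S)\|\le24X/K^2 . \tag{20}
$$

The map $\theta\mapsto\|Q_z\theta\|$ is $1$-Lipschitz. Subtracting (20) from (19) therefore gives $\frac1{|B|}\sum_{j\in B}I_j\gtrsim X$. This is the first half of (8).

For the second half we may assume (i), since under (ii) there are no blocks. Then $ML/\beta\le m\varepsilon^\star/K^6\le X/K$. For $x\ge0$ we have $L_1\big(x-\frac L{2\beta}\big)\le h_{L_1,\beta_1}(x)\le L_1x$. In the run on $S^{(ij)}$, use the lower bound for $k\in\mathcal N_r$ and nonnegativity for the other agents. In the run on $S$, use the upper bound. This yields

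$$
\frac1{|B|}\sum_{j\in B}\mathrm{Gap}_j\ge L_1\Big(\frac X{42}-\frac X{2K}-\frac{24X}{K^2}\Big)\gtrsim\frac{L\eta T\gamma}{K^7}.
$$

This proves (8), and the theorem. ∎

## D. Proofs of Section 5

**Part (a).** By (5), $\epsilon_{\rm stab}\le6\eta T\min\{L,\sqrt{\beta\Delta}\}/(mn)$. By Lemma A.3, $\epsilon_{\rm stab}\le\frac2m\sum_k\mathbb E\|\theta_k^T\|\le4\sqrt{\eta T\Delta}$.

For the remaining term, partition the agents into groups of size at most $b$. Let $w_\times$ be the total conductance between different groups. Apply (6) with $A$ the group of $j$, sum over $j$, and use Cauchy–Schwarz:

$$
\epsilon_{\rm stab}\le\frac{2Tb}{m^2}\sqrt{38\eta m\Delta}\,\sqrt{4w_\times+m/T}.
$$

For singletons, $b=1$ and $w_\times=m\tau/2$, which proves (a). For the pairs of Remark 5.2, $b=2$ and $w_\times\le1/(2m)$, which proves the claim made there.

**Part (b).** By (a) and Theorem 4.1, it suffices to show that $\varepsilon^\star\gtrsim\varepsilon_\tau$. The star centered at the ground gives $\mathrm{MST}([m])\le mT$.

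For $\tau>0$ we also use an argument of Coppersmith et al. (1996). Let the graph have degree $k$ and unit conductances. For an edge $\{j,l\}$, the function $e_j-e_l$ has energy $2k+2$, so the effective resistance between $j$ and $l$ is at least $2/(k+1)$. By Foster's identity, the excesses over this value sum to $m-1-\frac{mk}{k+1}\le\frac m{k+1}$. So every spanning tree of the graph has total resistance at most $3m/(k+1)$.

With conductances $\tau/k$, and after adding the ground, this total is at most $3m/\tau$. The triangle inequality for the norm $\sqrt{b^\top Gb}$, together with $G\mathbf 1=T\mathbf 1$, gives

$$
\sqrt{G_{jj}}\le\sqrt{T/m}+\max_l\sqrt{\mathrm{res}(j,l)}\le\sqrt{T/m}+\sqrt{3m/\tau}.
$$

Therefore

$$
\mathrm{MST}([m])\le\min\Big\{mT,\ \frac{9m}\tau+\frac{2T}m\Big\}\lesssim\frac{mT}{\min\{1+\tau T,\,m^2\}} .
$$

Taking $U=[m]$ in (2) gives $\varepsilon^\star\gtrsim\varepsilon_\tau$.

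**Part (c).** Let $K$ be a large constant multiple of $\log(2mT)$. We first check that

$$
\max_jG_{jj}\le K\Big(\frac TM+\frac n{\eta\beta}\Big). \tag{21}
$$

Under the spectral condition, this follows from $G_{jj}\le T/m+1/(1-\lambda_2(W))$. On the ring, Chebyshev's inequality gives $M\le\min\{m,1+2\sqrt{2\tau T}\}$. The eigenvalues of $I-W$ are $\tau(1-\cos(2\pi i/m))\ge8\tau i^2/m^2$ for $|i|\le m/2$. Hence

$$
G_{jj}\le\frac Tm+\int_{-1/2}^{1/2}\frac{dx}{8\tau x^2+1/T}\lesssim\frac Tm+\frac T{\sqrt{1+\tau T}}\lesssim\frac TM .
$$

We now distinguish two cases. If $T/M\le K^{14}n/(\eta\beta)$, then (21) implies condition (ii) of Theorem 4.1 with $K^3$ in place of $K$.

Otherwise, (21) gives $\mathrm{MST}([m])\le2mKT/M$. Taking $U=[m]$ in (2) and using $L^2\le\beta\Delta$,

$$
\varepsilon^\star\ge\frac Mm\min\Big\{\frac{L\eta T}{nM},\ \sqrt{\frac{\eta T\Delta}{2KM}}\Big\}\ge K^6\frac{LM}{\beta m},
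$$

which is condition (i).

In both cases, some problem has $\epsilon_{\rm gen}\gtrsim L\varepsilon^\star/K^{24}\gtrsim L\varepsilon_\tau/K^{24}$. Part (a) gives the matching upper bound. ∎
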